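# THE PROJECTION-BASED SPLITTING METHOD WITH INCONSISTENT CONSTRAINTS: A SHARP RELAXATION THRESHOLD FOR SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-based splitting method of He and Xu converges on solvable structured variational inequalities for every relaxation factor $\gamma\in(0,2)$. We study the method, with constant admissible parameters, when the linear constraint cannot be met. On $m$-block generalized split equality problems that have a least-squares solution, the primal iterates always converge to such a solution if and only if $\gamma\le 2-\sqrt{3-2/m}$. Above this value they can escape to infinity, and the worst-case error of the averaged residual grows from $O(1/k)$ to the exact order $1/\sqrt k$. We also give a modified step size that works for every $\gamma\in(0,2)$. For monotone Lipschitz operators it drives the iterates to the solution set of the nearest consistent problem, provided that problem has a solution with a multiplier. The iterates then converge if the operator is paramonotone or the sets are polyhedral. Otherwise they can circle forever, even with a constant step size.

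*2020 Mathematics Subject Classification.* 65K15, 90C25, 47J25.

*Key words and phrases.* Projection-based splitting method, inconsistent constraints, split equality problem, least-squares solution, relaxation factor.

## 1. Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$ $(i=1,\dots,m)$ be nonempty closed convex sets, let $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$, and let $f_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ be monotone and $L_i$-Lipschitz. Write $\mathcal X=\prod_i\mathcal X_i$, $Ax=\sum_iA_ix_i$ and $F(x)=(f_1(x_1),\dots,f_m(x_m))$. The *structured variational inequality* (SVI) asks for $x^*\in\Omega$ such that

$$\langle x-x^*,F(x^*)\rangle\ge0\quad\forall x\in\Omega,\qquad \Omega:=\{x\in\mathcal X\mid Ax=b\}.\tag{1.1}$$

The case $F=0$ is the *generalized split equality problem* (GSEP).

He and Xu [11] solve (1.1) by a *projection-based splitting method* (ProjSM). Its prediction step is a linearized form of the scheme of Chen and Teboulle [7]. Its correction step has length $\gamma\alpha_k$, where $\alpha_k$ is computed from the current residuals, as in the projection and contraction methods [9, 16]. When (1.1) has a solution with a multiplier, ProjSM converges for every $\gamma\in(0,2)$.

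In the applications of the GSEP, measurement errors or conflicting requirements can make $\Omega$ empty. It is therefore natural to ask what ProjSM computes in that case. Let $v$ be the point of least norm in the closure of $A\mathcal X-b$, and put

$$\Omega_v:=\{x\in\mathcal X\mid Ax=b+v\}.$$

The points of $\Omega_v$ are the *least-squares solutions* of the constraints. We call (1.1), with $\Omega_v$ in place of $\Omega$, the *nearest consistent problem*.

Much is known for methods that iterate one nonexpansive map. The theorems of Pazy [15] and of Baillon, Bruck and Reich [2] describe the drift of the iterates. Infeasibility certificates have been obtained for the alternating direction method [3] and for primal-dual methods with fixed steps [1, 17]. Bauschke and Moursi proved convergence of the Douglas–Rachford shadow sequence for inconsistent feasibility problems [4] and, under suitable assumptions, for convex minimization [5]. Related results hold for the augmented Lagrangian method [8] and for the primal-dual hybrid gradient method [6, 14]. This theory does not cover ProjSM, because the irreducible residual $v$ enters the formula for $\alpha_k$ and distorts it.

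We determine the effect of this distortion. Throughout, we use the first correction step of [11] and constant parameters that satisfy the bound in [11, Remark 3.2]. For GSEPs with a least-squares solution, the behaviour changes at

$$\gamma_m:=2-\sqrt{3-2/m}.\tag{1.2}$$

Thus $\gamma_1=1$, $\gamma_2=2-\sqrt2$, and $\gamma_m$ decreases to $2-\sqrt3$. For $\gamma\le\gamma_m$ the primal iterates always converge to a least-squares solution, and the averaged residual recovers $v$ with error $O(1/k)$. For every larger $\gamma$ there are admissible parameters and two-dimensional blocks for which the iterates tend to infinity. The averaged residual still recovers $v$, but its worst-case error has the exact order $1/\sqrt k$. In particular, the unrelaxed choice $\gamma=1$ can fail as soon as there are two blocks.

We then modify $\alpha_k$ so that it no longer involves the residual. Suppose that the nearest consistent problem has a solution with a multiplier. For every $\gamma\in(0,2)$, the primal iterates of the modified method are bounded and all their cluster points solve that problem. They converge if $F$ is paramonotone or $\mathcal X$ is polyhedral. In contrast to the consistent case, some such hypothesis is needed. We construct a problem with a linear skew operator on which the iterates circle forever, however the steps are chosen in a given compact subinterval of $(0,2)$.

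Section 2 fixes the assumptions, and Section 3 states the method and the modified step size. Section 4 contains the convergence results and Section 5 the counterexamples. Section 6 treats the applications considered in [11], and Section 7 concludes.

## 2. Preliminaries

We write $P_{\mathcal X}$ for the Euclidean projection onto $\mathcal X$ and $N_{\mathcal X}(x)$ for the normal cone at $x$. By the definition of $v$,

$$\langle v,Ax-b-v\rangle\ge0\quad\forall x\in\mathcal X.\tag{2.1}$$

**Definition 2.1.** A monotone operator $F$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$.

Gradients of convex functions and strictly monotone operators are paramonotone.

**Assumption 2.2.** There are $x^*\in\Omega_v$ and $\lambda^*\in\mathbb R^l$ such that
$$\langle F(x^*)-A^\top\lambda^*,x-x^*\rangle\ge0\quad\forall x\in\mathcal X.$$

We call $(x^*,\lambda^*)$ a *KKT pair*. For $v=0$, this is the assumption used in the convergence proof of [11]. For a GSEP it says only that a least-squares solution exists, and every such solution forms a KKT pair with $\lambda^*=0$.

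ProjSM has parameters $\beta>0$, $\nu\in(0,1)$ and $r_i>0$. We call them *admissible* if $\nu r_i\ge L_i+\frac{m+2}4\beta\|A_i\|^2$ for all $i$. Consider the substitutions
$$x_i\to\sqrt{r_i}\,x_i,\quad \lambda\to\lambda/\sqrt\beta,\quad A_i\to\sqrt{\beta/r_i}\,A_i,\quad b\to\sqrt\beta\,b,\quad f_i\to r_i^{-1/2}f_i(r_i^{-1/2}\,\cdot).$$
They turn the method into the same method with $r_i=\beta=1$, and they preserve the nearest consistent problem. We work in these variables from now on. Admissibility becomes

$$L_i+\tfrac{m+2}4\|A_i\|^2\le\nu\quad(i=1,\dots,m),\tag{2.2}$$

which is assumed throughout. It implies

$$\|A\|^2\le\sum_i\|A_i\|^2\le\frac{4m\nu}{m+2}.\tag{2.3}$$

## 3. The algorithm

Start from any $(x^0,\lambda^0)$ and fix $\gamma\in(0,2)$.

(**Prediction step**). Compute
$$\widehat\lambda^k=\lambda^k-(Ax^k-b),\qquad \widetilde x^k=P_{\mathcal X}\big[x^k-F(x^k)+A^\top\widehat\lambda^k\big],\tag{3.1}$$
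and put
$$e^k=x^k-\widetilde x^k,\quad g^k=e^k-F(x^k)+F(\widetilde x^k),\quad q^k=Ae^k,\quad \rho^k=A\widetilde x^k-b.$$

(**Correction step**). With a step $t_k>0$, set
$$x^{k+1}=x^k-t_kg^k,\qquad\lambda^{k+1}=\lambda^k-t_k\rho^k.\tag{3.2}$$

To describe the steps, define for $w\in\mathbb R^l$
$$\varphi_k(w)=\langle g^k,e^k\rangle+\|w\|^2+\langle w,q^k\rangle,\qquad E_k(w)=\|g^k\|^2+\|w\|^2 .$$
ProjSM is (3.1)–(3.2) with
$$t_k=\gamma\alpha_k,\qquad\alpha_k=\varphi_k(\rho^k)/E_k(\rho^k).\tag{3.3}$$
The denominator vanishes only when $v=0$ and a solution has been reached. We disregard that case.

The *modified step* is
$$t_k=\gamma\alpha_k^\circ,\qquad\alpha^\circ_k=\inf_{w\ne0}\varphi_k(w)/E_k(w).\tag{3.4}$$

**Remark 3.1.** The infimum in (3.4) is explicit. If $e^k=0$, it equals $1$. Otherwise it is the least eigenvalue of a $2\times2$ matrix:
$$\alpha_k^\circ=\frac12\left(1+d_k-\sqrt{(1-d_k)^2+\|q^k\|^2/\|g^k\|^2}\right),\qquad d_k=\frac{\langle g^k,e^k\rangle}{\|g^k\|^2}.$$
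For a GSEP this is $1-\|Ae^k\|/(2\|e^k\|)$.

**Remark 3.2.** If $v\neq0$ and $e^k\to0$, then $\alpha_k\to1$. Near a least-squares solution, ProjSM thus behaves like the method with the constant step $\gamma$. For $F=0$ and $\gamma=1$, the latter is the method of [6] in the variables $(x,\widehat\lambda)$, for which the stability limit $\|A\|^2=4/3$ is known (cf. [10, 13]). Condition (2.3) allows values of $\|A\|^2$ close to $4$.

## 4. Convergence analysis

Assumption 2.2 is in force in this section. As in [4], we remove the drift from the diverging variable. Put
$$\tau_k=\sum_{j<k}t_j,\qquad \mu^k=\lambda^k+\tau_kv,\qquad \bar x^k=\frac1{\tau_k}\sum_{j<k}t_j\widetilde x^j,$$
$$p^k=Ax^k-b-v,\qquad \widetilde p^k=\rho^k-v,\qquad a_k=\langle v,p^k\rangle,\qquad\widetilde a_k=\langle v,\widetilde p^k\rangle .$$
Then $p^k=\widetilde p^k+q^k$, and $\widetilde a_k\ge0$ by (2.1). Since $\mu^{k+1}=\mu^k-t_k\widetilde p^k$,
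$$A\bar x^k-b-v=(\mu^0-\mu^k)/\tau_k.\tag{4.1}$$
For a KKT pair, let
$$W_k=\|x^k-x^*\|^2+\|\mu^k-\lambda^*\|^2,\qquad R=\sqrt{W_0}.$$
In proofs we often omit $k$ and write $\varphi=\varphi_k(\widetilde p^k)$ and $E=E_k(\widetilde p^k)$.

The first lemma extends [11, Lemmas 4.2 and 4.3] from $w=\rho^k$ to every $w$.

**Lemma 4.1.** *We have $(1-\nu)\|e^k\|\le\|g^k\|\le2\|e^k\|$. Moreover, there is $c_0=c_0(m,\nu)>0$ such that, for all $w$,*
$$\varphi_k(w)\ge c_0E_k(w),\qquad|\varphi_k(w)-E_k(w)|\le\frac{\sqrt\nu}{1-\sqrt\nu}E_k(w).$$

*Proof.* By (2.2), $\|e-g\|\le\nu\|e\|$, which gives the first claim. Also
$$\langle g,e\rangle\ge\sum_i(1-L_i)\|e_i\|^2\ge(1-\nu)\|e\|^2+\tfrac{m+2}{4m}\|q\|^2 .$$
Since $|\langle w,q\rangle|\le\frac{m+2}{4m}\|q\|^2+\frac m{m+2}\|w\|^2$, we get $\varphi_k(w)\ge(1-\nu)\|e\|^2+\frac2{m+2}\|w\|^2$. This gives $c_0$.

Finally, $\varphi_k(w)-E_k(w)=\langle g,e-g\rangle+\langle w,q\rangle$ and $\|q\|\le2\sqrt\nu\|e\|$. Hence the absolute value is at most $\frac{\nu+\sqrt\nu}{1-\nu}E_k(w)$, which is the stated bound. □

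In particular, the steps (3.3) and (3.4) lie between positive constants that depend only on $m,\nu,\gamma$.

**Lemma 4.2.** *For arbitrary positive steps and every $y\in\Omega_v$,*
$$\langle F(\widetilde x^k),\widetilde x^k-y\rangle+(\tau_k+1)\widetilde a_k\le\langle g^k,\widetilde x^k-y\rangle+\langle\mu^k-p^k,\widetilde p^k\rangle.\tag{4.2}$$
*Moreover,*
$$W_{k+1}\le W_k-t_k\big[2\varphi_k(\widetilde p^k)-t_kE_k(\widetilde p^k)\big]-2t_k(\tau_k+1)\widetilde a_k.\tag{4.3}$$

*Proof.* Since $\widehat\lambda=\mu-p-(\tau+1)v$, the projection in (3.1) says that
$$g-F(\widetilde x)+A^\top(\mu-p)\in N_{\mathcal X}(\widetilde x)+(\tau+1)A^\top v.\tag{4.4}$$
Take the inner product with $\widetilde x-y$ and use $A(\widetilde x-y)=\widetilde p$. This gives (4.2).

By monotonicity and Assumption 2.2, $\langle F(\widetilde x),\widetilde x-x^*\rangle\ge\langle\lambda^*,\widetilde p\rangle$. So (4.2) with $y=x^*$ yields
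$$\langle g,x-x^*\rangle+\langle\mu-\lambda^*,\widetilde p\rangle\ge\langle g,e\rangle+\langle p,\widetilde p\rangle+(\tau+1)\widetilde a=\varphi+(\tau+1)\widetilde a.\tag{4.5}$$
Expanding the squares in $W_{k+1}$ proves (4.3). □

We first record what remains true of ProjSM for all relaxation factors.

**Theorem 4.3.** *For every $\gamma\in(0,2)$, ProjSM satisfies*
$$W_k\le R^2+C\|v\|^2k,\qquad\|A\bar x^k-b-v\|\le C\Big(\frac Rk+\frac{\|v\|}{\sqrt k}\Big)\qquad(k\ge1),$$
*where $C$ depends only on $m,\nu,\gamma$.*

*Proof.* Put $c=\|v\|^2+2\widetilde a\ge0$, so that $\|\rho\|^2=\|\widetilde p\|^2+c$. Then (3.3) reads
$$t(E+c)=\gamma(\varphi+c+\langle v,q\rangle).\tag{4.6}$$
By Lemma 4.1, $2\|\widetilde p\|+\|q\|\le C_1\sqrt\varphi$. Hence
$$tE-2\varphi\le-(2-\gamma)\varphi+\gamma C_1\|v\|\sqrt\varphi+\gamma\|v\|^2\le C_2\|v\|^2 .$$
The first estimate now follows from (4.3), and the second from (4.1). □

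For the GSEP we can do much better in a restricted range. As in the constant-step analyses [10, 13], we add a multiple of a squared residual to $W_k$. Two further facts handle the variable step. Up to an error controlled by $a_k$, the step exceeds $\gamma$ only when a cross term has the favourable sign. That error is eventually absorbed by the last term of (4.3), whose weight tends to infinity.

**Theorem 4.4.** *Let $F=0$ and $\|A\|^2\le s<4$, and suppose that*
$$\gamma(4-\gamma)s<4,\qquad\gamma(2+\sqrt s)<4.\tag{4.7}$$
*Then the sequences $\{x^k\}$ and $\{\widetilde x^k\}$ of ProjSM converge to the same least-squares solution, and*
$$\|A\bar x^k-b-v\|\le C(R+\|v\|)/k,$$
*where $C$ depends only on $m,\nu,\gamma,s$.*

*Proof.* Fix $x^*\in\Omega_v$ and take $\lambda^*=0$. Here $g=e$ and $|\alpha_k-1|\le\sqrt s/2$. Thus
$$0<\underline t:=\gamma(1-\sqrt s/2)\le t_k\le\bar t:=\gamma(1+\sqrt s/2)<2.$$
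Put
$$\theta=1-\gamma/2,\qquad \eta=1-(1-\theta^2)s,\qquad V_k=W_k+(2\theta^2-1)\|p^k\|^2.$$
The first condition in (4.7) says that $\eta>0$. Since $p^k=A(x^k-x^*)$, we have $\eta W_k\le V_k\le5W_k$.

Let $X=\langle\widetilde p,q\rangle$, so that $\varphi=E+X$. From $p^{k+1}=p-tq$ we get
$$\|p^{k+1}\|^2-\|p\|^2=-t\big[2X+(2-t)\|q\|^2\big].$$
Combining this with (4.3) gives
$$V_{k+1}-V_k\le-tD(t)-2t(\tau+1)\widetilde a,\qquad D(t):=(2-t)S+4\theta^2X,\tag{4.8}$$
where
$$S=Z+\|\widetilde p\|^2+\theta^2\|q\|^2,\qquad Z=\|e\|^2-(1-\theta^2)\|q\|^2\ge\eta\|e\|^2.$$
Note that $\eta E\le S\le5E$.

By (4.6) and $\langle v,q\rangle=a-\widetilde a$,
$$t=t'+\gamma\,\frac{a-\widetilde a}{E+c},\qquad t':=\gamma\Big(1+\frac X{E+c}\Big)\le\bar t .$$
If $X>0$, then $D(t')\ge(2-\bar t)\eta E$. If $X\le0$, then $t'\le\gamma$, and so
$$D(t')\ge D(\gamma)=2\theta\big(Z+\|\widetilde p+\theta q\|^2\big)\ge\tfrac29\theta\eta E.$$
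The last step uses $E\le9\|e\|^2+2\|\widetilde p+\theta q\|^2$. In both cases $D(t')\ge c_1E$ with a constant $c_1>0$. Since $\widetilde a\ge0$ and $S\le 5(E+c)$,
$$D(t)=D(t')-(t-t')S\ge c_1E-10|a|.\tag{4.9}$$

Next, $a_{k+1}=(1-t)a+t\widetilde a$. Hence $|a_{k+1}|\le\varrho|a|+t\widetilde a$, where $\varrho=\max\{1-\underline t,\bar t-1\}<1$. Put $H=20/(1-\varrho)$ and $U_k=V_k+H|a_k|$. By (4.8) and (4.9),
$$U_{k+1}-U_k\le-\underline t\,c_1E-t\big(2(\tau_k+1)-H\big)\widetilde a .$$
For $k\ge k_0:=\lceil H/(2\underline t)\rceil$ the last term is nonpositive. So $U_k$ is nonincreasing from $k_0$ on, and $e^k\to0$, $\widetilde p^k\to0$.

We have $\eta W_k\le U_k\le5W_k+2H\|v\|\sqrt{W_k}$. Using Theorem 4.3 for $k\le k_0$, we obtain $\sup_kW_k\le C(R^2+\|v\|^2)$. The rate follows from (4.1). The same argument applies to any other KKT pair.

The sequence $\{x^k\}$ is bounded, and its cluster points lie in $\Omega_v$. Let $x'$ and $x''$ be two of them. The sequences $U_k$ formed with $(x',0)$ and with $(x'',0)$ both converge. Their difference is $-2\langle x^k,x'-x''\rangle$ plus a constant. Hence $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, that is, $x'=x''$. □

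We now return to general $F$. We call a sequence of steps *safe* if $\underline t\le t_k\le\bar\gamma\alpha_k^\circ$ for some constants $\underline t>0$ and $\bar\gamma<2$. The modified steps (3.4) are safe for every $\gamma\in(0,2)$. Lemma 4.1 gives $\alpha_k^\circ\ge(1-2\sqrt\nu)\alpha_k$, so the original steps (3.3) are safe when $\gamma<2-4\sqrt\nu$.

**Theorem 4.5.** *Let the steps be safe. Then $W_k$ is nonincreasing, $e^k\to0$, and $\|A\bar x^k-b-v\|\le2R/(\underline tk)$. Every cluster point of $\{x^k\}$ solves the nearest consistent problem. If $F$ is paramonotone or $\mathcal X$ is polyhedral, then $\{x^k\}$ converges.*

*Proof.* The definition of $\alpha_k^\circ$ gives $tE\le\bar\gamma\varphi$. By (4.3) and Lemma 4.1,
$$W_{k+1}\le W_k-\underline t(2-\bar\gamma)c_0E .$$
Thus $(x^k,\mu^k)$ is bounded, and $g^k,e^k,\widetilde p^k,p^k$ tend to zero. The rate follows from (4.1). Every cluster point $x'$ lies in $\Omega_v$. The right side of (4.2) tends to zero and $\widetilde a_k\ge0$, so $\langle F(x'),x'-y\rangle\le0$ for all $y\in\Omega_v$.

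Let $F$ be paramonotone. We have $\langle F(x'),x'-x^*\rangle\le0\le\langle F(x^*),x'-x^*\rangle$, and monotonicity makes both terms zero. Hence $F(x')=F(x^*)$, and $(x',\lambda^*)$ is a KKT pair. The last paragraph of the proof of Theorem 4.4 now applies, with $W_k$ in place of $U_k$ and the common multiplier $\lambda^*$.

Let $\mathcal X$ be polyhedral, and let $(x',\mu')$ be a cluster point of $(x^k,\mu^k)$. For $\widetilde x\in\mathcal X$ near $x'$ we have $N_{\mathcal X}(\widetilde x)\subset N_{\mathcal X}(x')$. The cone $N_{\mathcal X}(x')+\mathbb R_+A^\top v$ is finitely generated, hence closed. Passing to the limit in (4.4) shows that $(x',\mu'-Tv)$ is a KKT pair for some $T\ge0$. Therefore (4.5) and (4.3) hold with $(x',\mu')$ in place of $(x^*,\lambda^*)$ and $\tau_k+1-T$ in place of $\tau_k+1$. So the distance from $(x^k,\mu^k)$ to $(x',\mu')$ is eventually nonincreasing. It tends to zero along a subsequence, and hence tends to zero. □

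## 5. Sharpness of the results

All examples in this section satisfy (2.2) and Assumption 2.2, and they start from $x^0\in\mathcal X$, as in [11].

5.1. **Above the threshold.** Fix $\gamma\in(0,2)$ and $s=\sigma^2$, $\sigma>0$, such that
$$s\le\frac{4m\nu}{m+2},\qquad s\,\min\{\gamma(4-\gamma),\,2+\gamma\}>4.\tag{5.1}$$

It suffices to construct a single set $\mathcal Y$ and a matrix $A_0$ of norm $\sigma$. Indeed, take $\mathcal X_i=\mathcal Y/\sqrt m$ and $A_i=A_0/\sqrt m$ for all $i$, with equal starting blocks. Then (2.2) holds, the blocks stay equal, and $(\sqrt m\,x_1^k,\lambda^k)$ follows (3.1)–(3.3) for $\mathcal Y$ and $A_0$.

Let $Y_*=\gamma/(2-\gamma)$. The second condition in (5.1) implies $s>1$ and is equivalent to $(s-1)\min\{1,Y_*\}+s\gamma/2>1$. So we can fix $0<Y_0<\min\{1,Y_*\}$ and $K\in(0,1]$ with
$$(s-1)Y_0+s\gamma/2\ge1+2K.\tag{5.2}$$

Both examples have points $(y,z)\in\mathbb R^2$. Their equations are $\sigma y=0$ and $0=-\omega$, together with at most one equation in $z$ alone. Let $\ell_k$ be the multiplier of the first equation. We start from $y_0=-Y_0$ and $\ell_0=\sigma\gamma/2$, with the other multipliers zero. The first coordinate of the point projected in (3.1) is
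$$\pi_k=(1-s)y_k+\sigma\ell_k.$$
The next lemma shows that an oscillation in this coordinate sustains itself.

**Lemma 5.1.** *There are $\omega\ge1$ and $K'$, depending only on $\gamma,s,Y_0,K$, with the following property. Suppose that, for every $j<k$:*

a) *$\widetilde y_j=(-1)^jw_j$ with $|w_j-1|\le\omega^{-2}$;*

b) *the coordinate $z$ contributes $0$ to $\langle\rho^j,q^j\rangle$ and contributes $\chi_j\in[0,1]$ to $\|e^j\|^2+\|\rho^j\|^2$.*

*Suppose also that $(w_j)_{j<k}$ and $(\chi_j)_{j<k}$ have total variation at most $\omega^{-2}$. Then $1+K\le(-1)^k\pi_k\le K'$.*

*Proof.* Put $Y_j=(-1)^{j+1}y_j$ and $\delta=\omega^{-2}$. For $j<k$,
$$Y_{j+1}=(t_j-1)Y_j+t_jw_j,\qquad t_j=\gamma-\frac{\gamma s\,w_j(Y_j+w_j)}{(Y_j+w_j)^2+sw_j^2+\chi_j+\omega^2}.$$
On the set $|Y|\le2Y_*+1$, $0\le w\le2$, $0\le\chi\le1$, the fraction and its first derivatives are $O(\delta)$. All implied constants are independent of $k$.

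The sequence $Y_j^\circ=Y_*+(\gamma-1)^j(Y_0-Y_*)$ solves $Y^\circ_{j+1}=(\gamma-1)Y_j^\circ+\gamma$ and stays in $[Y_0,2Y_*]$. Since $|\gamma-1|<1$, induction gives $Y_j=Y_j^\circ+O(\delta)$ for $j\le k$ when $\delta$ is small. Moreover,
$$|Y_{j+1}-Y_j|\le\big(|\gamma-1|+O(\delta)\big)|Y_j-Y_{j-1}|+O\big(|w_j-w_{j-1}|+|\chi_j-\chi_{j-1}|\big).$$
So $(Y_j)$ has total variation $O(1)$. It follows that the sequence $t_jw_j-\gamma$ has size and total variation $O(\delta)$. Its alternating sums are then $O(\delta)$, and
$$\ell_k=\ell_0-\sigma\sum_{j<k}(-1)^jt_jw_j=(-1)^k\sigma\gamma/2+O(\delta).$$
Hence $(-1)^k\pi_k=(s-1)Y_k^\circ+s\gamma/2+O(\delta)$. By (5.2), the claim holds for large $\omega$. □

**Theorem 5.2.** *Assume (5.1).*

a) *For each $\epsilon\in(0,1)$ there is a GSEP with $m$ planar blocks and $\|A\|^2=s$ on which the norms of the ProjSM sequences $x^k$, $\widetilde x^k$ and $\bar x^k$ all grow like $k^{1/(2+\epsilon)}$.*

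b) *There are $c,\omega>0$ such that, for each $N\ge1$, some GSEP with $m$ planar blocks, $\|A\|^2=s$, $\|v\|=\omega$ and $R\le3$ gives $\|A\bar x^N-b-v\|\ge c/\sqrt N$.*

*Proof.* Take $\omega$ from Lemma 5.1.

a) Use only the equations $\sigma y=0$ and $0=-\omega$, and let
$$\mathcal Y=\{(y,z)\mid z\ge1,\ |y|\le\psi(z)\},\qquad\psi(z)=1-z^{-\epsilon}.$$
The least-squares solutions are the points $(0,z)$ with $z\ge1$. We start at $(-Y_0,z_0)$, which lies in $\mathcal Y$ when $z_0$ is large.

Suppose that the conclusion of Lemma 5.1 holds at all steps $j<k$. The projection of $(\pi_j,z_j)$ onto $\mathcal Y$ is then $((-1)^jw_j,\,z_j+\zeta_j)$, where
$$w_j=\psi(z_j+\zeta_j),\qquad\zeta_j=(|\pi_j|-w_j)\,\psi'(z_j+\zeta_j)>0 .$$
Here $K\le|\pi_j|-w_j\le K'$. For large $z_0$ we get $\zeta_j\le1$ and
$$z_{j+1}-z_j=t_j\zeta_j\asymp\psi'(z_j),\tag{5.3}$$
with constants independent of $j$ and $z_0$. Therefore
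$$\sum_{j<k}\psi'(z_j)^2\le C\sum_{j<k}\big(\psi(z_{j+1})-\psi(z_j)\big)\le Cz_0^{-\epsilon}.$$
Both $\chi_j=\zeta_j^2$ and $w_j-\psi(z_j)$ are $O(\psi'(z_j)^2)$, and $\psi(z_j)$ increases within $[1-z_0^{-\epsilon},1]$. So the hypotheses of Lemma 5.1 hold once $z_0$ exceeds a bound independent of $k$. The lemma gives its conclusion at step $k$.

By induction, (5.3) holds for all $j$. Thus $z_{j+1}^{2+\epsilon}-z_j^{2+\epsilon}\asymp1$. The first coordinates stay bounded, and the claim follows.

b) Add the equation $\sigma z=0$, and let
$$\mathcal Y=\operatorname{conv}\{(0,0),(1,h),(-1,h)\},\qquad h=\sqrt{K/(16N)}.$$
The least-squares solution is $0$. We start at $(-Y_0,h)$, so that $R\le3$.

Let $k<N$, and suppose that the predictor was $((-1)^j,h)$ for every $j<k$. Then $z_k=h$, and the multiplier of the new equation is $-\sigma h\tau_k$. Lemma 5.1 applies with $w_j=1$ and $\chi_j=sh^2$. The point to be projected is $(\pi_k,\,h-sh(\tau_k+1))$. Testing against the other two vertices shows that its projection is $((-1)^k,h)$ whenever
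$$|\pi_k|-1\ge sh^2(\tau_k+1).$$
This inequality holds, because $s<4$ and $t_j<4$ make its right side at most $16Nh^2=K$. So the first $N$ predictors all have second coordinate $h$, and $\|A\bar x^N-b-v\|\ge\sigma h$. □

Thus neither exponent in Theorem 4.3 can be improved. We can now state the threshold result.

**Theorem 5.3.** *Let $m\ge1$ and $\gamma\in(0,2)$. The following are equivalent.*

(i) *$\gamma\le\gamma_m=2-\sqrt{3-2/m}$.*

(ii) *For all admissible parameters, all $m$-block GSEPs with $\Omega_v\ne\varnothing$, and all starting points in $\mathcal X\times\mathbb R^l$, the primal iterates of ProjSM converge to a least-squares solution.*

(iii) *In all these cases the primal iterates are bounded.*

(iv) *In all these cases $\|A\bar x^k-b-v\|\le C(R+\|v\|)/k$, with $C$ depending only on $m,\nu,\gamma$.*

*Proof.* Note that $\gamma_m\le1$ and $\gamma_m(4-\gamma_m)=(m+2)/m$. Put $s=4m\nu/(m+2)$.

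If (i) holds, then $\gamma(4-\gamma)s\le4\nu<4$ and $\gamma(2+\sqrt s)<4$. By (2.3), Theorem 4.4 gives (ii)–(iv).

If (i) fails, then $\min\{\gamma(4-\gamma),2+\gamma\}>(m+2)/m$. So (5.1) holds for $\nu$ close to $1$, and Theorem 5.2 refutes (ii)–(iv). □

5.2. **Operators that are not paramonotone.** We now show that the last assertion of Theorem 4.5 fails for general monotone operators. The growing multiplier makes the method explore $\mathcal X$ at ever smaller scales. At each scale we arrange for it to perform one projection onto a half-plane. We then use the classical fact, also exploited by Hundal [12], that projections onto slowly turning lines can rotate a vector indefinitely while shortening it only slightly.

**Theorem 5.4.** *Let $0<\underline t\le\bar t<2$. For every sufficiently small $\nu$, there is an SVI in $\mathbb R^5$ with one block, one equation and a linear skew operator, together with a starting point, that has the following property. For every choice of steps $t_k\in[\underline t,\bar t]$, the steps are safe, but neither $\{x^k\}$ nor $\{\widetilde x^k\}$ converges.*

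*Proof.* Take $\nu$ so small that $\bar t<2(1-2\sqrt\nu)/(1-\sqrt\nu)$. By Lemma 4.1, all steps in $[\underline t,\bar t]$ are then safe. Put $L=\sigma^2=\nu/2$. Then (2.2) holds for the data below, and
$$\varrho:=\max_{\underline t\le t\le\bar t}|1-t(1+L^2)|<1.$$

For $x=(z,\xi,h)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, let
$$F(x)=L(\xi,-z,0),\qquad Ax=\sigma h,\qquad b=-1,\qquad\mathcal X=\mathbb R^2\times\mathcal C,$$
$$\mathcal C=\operatorname{conv}\big(\{0\}\cup\{Q_j\mid j\ge1\}\big),\qquad Q_j=c_j(n_j,\epsilon_j).$$
Here $n_j=(\sin\vartheta_j,-\cos\vartheta_j)$ and $\vartheta_j=\sum_{i=1}^j1/(i+1)$. The numbers $c_j,\epsilon_j\in(0,1]$ are chosen below, with $c_j$ decreasing to $0$. Thus $\mathcal C$ is compact, $v=1$, and $(0,0)$ is a KKT pair.

Start from $z^0=(1,0)$, with all other variables zero. Formulas (3.1)–(3.2) give
$$(\widetilde\xi^k,\widetilde h^k)=P_{\mathcal C}\big[(\xi^k+Lz^k,\ h^k+\sigma\widehat\lambda^k)\big],$$
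$$z^{k+1}=z^k-t_kL\widetilde\xi^k,\qquad\xi^{k+1}=\big(1-t_k(1+L^2)\big)\xi^k+t_k\widetilde\xi^k.\tag{5.4}$$
Write the difference between the projected point and its projection as $(\eta^k,-\Lambda_k)$. Theorem 4.5 gives $\|x^k\|\le1$ and $|\mu^k|\le1$, whatever $c_j$ and $\epsilon_j$ are. Hence
$$\eta^k=Lz^k+\xi^k-\widetilde\xi^k,\qquad\|\eta^k\|\le3,\qquad|\Lambda_k-\sigma\tau_k|\le5 .$$
The point $(\widetilde\xi^k,\widetilde h^k)$ maximizes $\langle(\eta^k,-\Lambda_k),\cdot\rangle$ over $\mathcal C$. It is therefore a convex combination of maximizing generators. The functional vanishes at $0$, and its value at $Q_i$ is
$$c_i\big(\langle\eta^k,n_i\rangle-\epsilon_i\Lambda_k\big).\tag{5.5}$$

Let $\delta_j=2^{-j}\delta$ with $0<\delta\le1$, and let $k_1=0$. For $j=1,2,\dots$, choose in turn:

- $c_j\le\delta_j$, with $c_jk_j\le c_{j-1}\delta_{j-1}$ if $j\ge2$;
- $k_j'=k_j+\lceil1/(L\underline tc_j)\rceil$ and $\epsilon_j=\delta_j/k_j'$;
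- an even $k_{j+1}>k'_j$ with $\epsilon_j(\sigma\underline tk_{j+1}/2-5)>3$ and $\varrho^{k_{j+1}/2}\le\delta_{j+1}$.

These choices do not depend on the steps. Below, implied constants depend only on $L,\underline t,\bar t$.

For $k\ge k_j/2$ and $i<j$, the value (5.5) is negative, so $Q_i$ is not used. Thus $\|\widetilde\xi^k\|\le c_j$ for such $k$. By (5.4), $\|\xi^k\|=O(\delta_j)$ for $k\ge k_j$, and then $\eta^k=Lz^k+O(\delta_j)$.

For $k_j\le k<k_{j+1}$, let $\theta_k\in[0,1]$ be the weight of $Q_j$. Then $\|\widetilde\xi^k-\theta_kc_jn_j\|\le c_{j+1}$. Since $c_{j+1}k_{j+1}\le\delta_j$, we obtain
$$z^k=z^{k_j}-S_kn_j+O(\delta_j),\qquad S_k:=Lc_j\sum_{i=k_j}^{k-1}t_i\theta_i\qquad(k_j\le k\le k_{j+1}).$$
The sequence $S_k$ is nondecreasing, with increments $O(\delta_j)$. Put $d=\langle z^{k_j},n_j\rangle\le1$. Then
$$\langle\eta^k,n_j\rangle=L(d-S_k)+O(\delta_j).$$

If $\theta_k>0$, then (5.5) is nonnegative for $i=j$. This gives $\langle\eta^k,n_j\rangle\ge-5\epsilon_j$, and so $S_k\le d+O(\delta_j)$. As $S_k$ increases only at such steps,
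$$S_{k_{j+1}}\le\max\{d,0\}+O(\delta_j).$$

For the reverse bound, suppose first that $\theta_k=1$ for all $k_j\le k<k'_j$. Then $S_{k'_j}\ge1\ge d$. Otherwise, at some such $k$, either $0$ or some $Q_i$ with $i>j$ is a maximizer. The maximum is then at most $8c_{j+1}$, so
$$\langle\eta^k,n_j\rangle\le\epsilon_j(2k'_j+5)+8c_{j+1}/c_j=O(\delta_j).$$
This gives $S_k\ge d-O(\delta_j)$.

In all cases $S_{k_{j+1}}=\max\{d,0\}+O(\delta_j)$. Equivalently,
$$z^{k_{j+1}}=\Pi_jz^{k_j}+O(\delta_j),$$
where $\Pi_j$ is the projection onto $\{z\mid\langle z,n_j\rangle\le0\}$. Projections are nonexpansive. So for small $\delta$, every $z^{k_{j+1}}$ lies within $1/4$ of
$$\Pi_j\cdots\Pi_1z^0=\Big(\prod_{i=1}^j\cos\tfrac1{i+1}\Big)(\cos\vartheta_j,\sin\vartheta_j).$$
The product exceeds $1/2$, while $\vartheta_j\to\infty$ with increments tending to zero. Hence $\{z^k\}$ does not converge. Since $e^k\to0$, neither does $\{\widetilde x^k\}$. □

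**Remark 5.5.** Given $\gamma\in(0,2)$, choose $\underline t<\gamma<\bar t$. For small $\nu$, Lemma 4.1 places both (3.3) and (3.4) in $[\underline t,\bar t]$. So one example defeats the original step, the modified step and the constant step $\gamma$.

## 6. Applications

6.1. **Split equality problem.** The problem of finding $x_1\in\mathcal X_1$ and $x_2\in\mathcal X_2$ with $B_1x_1=B_2x_2$ is a GSEP with $m=2$ and $b=0$. Suppose that $\|B_1x_1-B_2x_2\|$ attains its minimum. By Theorem 5.3, ProjSM finds a minimizer for all admissible parameters when $\gamma\le2-\sqrt2$.

This bound is exact in the subclass as well. In Theorem 5.2, replace $\mathcal Y$ by $\mathcal Y\times\{\omega/\sigma\}$, and replace the equation $0=-\omega$ by $\sigma y'=0$, where $y'$ is the new coordinate. Then $b=0$, while $\|A\|$ and the iteration are unchanged.

6.2. **Convex feasibility problem.** In [11], the search for a point of $\bigcap_i\mathcal X_i$ is written as the ring of equations $x_i-x_{i+1}=0$, with $x_{m+1}=x_1$. Its least-squares solutions are the closed polygons with vertices $x_i\in\mathcal X_i$ that minimize $\sum_i\|x_i-x_{i+1}\|^2$.

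Before scaling, $\|A\|^2\le4$ and $\|A_i\|^2=2$. After scaling, admissibility therefore gives $\|A\|^2\le8\nu/(m+2)$. If a minimizing polygon exists, Theorem 4.4 shows that ProjSM converges to one when $m\ge4$ and $\gamma\le1$. It also does so when $m\ge6$ and
$$\gamma\le\frac2{1+\sqrt{2/(m+2)}}.$$

6.3. **Network resource allocation problem.** Here the ring equations are combined with $f_i=-\nabla\theta_i$, where the utilities $\theta_i$ are concave and have Lipschitz gradients. This operator is paramonotone. Suppose that the users' sets have no common point and that Assumption 2.2 holds. By Theorem 4.5, the primal iterates of the modified method converge for every $\gamma\in(0,2)$. Their limit maximizes $\sum_i\theta_i(x_i)$ among the allocations that minimize $\sum_i\|x_i-x_{i+1}\|^2$.

## 7. Conclusions

For GSEPs with a least-squares solution, inconsistency reduces the range of relaxation factors that work for all admissible parameters from $(0,2)$ to exactly $(0,\,2-\sqrt{3-2/m}\,]$. Convergence, boundedness and the $O(1/k)$ residual estimate are all lost at the same point. A step size that ignores the residual restores the full range. Under Assumption 2.2 it also gives convergence for paramonotone or polyhedral SVIs, though not for all monotone ones.

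Two questions remain open. For $\gamma\le1$, Theorems 4.4 and 5.2 place the boundary in terms of the actual matrix norm at $\gamma(4-\gamma)\|A\|^2=4$, but for $\gamma>1$ they leave a gap. We also do not know whether $\gamma_m$ remains the threshold of the original step size for nonzero paramonotone operators.
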